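# Sharp Rates for Learning Misspecified Generative Models with the Sliced-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the Sliced-Wasserstein (SW) distance is a common way to fit models whose likelihood is unavailable. Nadjahi, Durmus, Şimşekli and Badeau proved that the resulting estimator is consistent whether or not the model is correct. For correct models, they also proved that the estimator of order 1 converges at rate $n^{-1/2}$ in any dimension. We show that this rate cannot be extended to misspecified models. In every smooth model with a location parameter, in dimension $d\ge2$, an arbitrarily small, smooth, compactly supported change of the data density slows the estimator to $n^{-1/3}$ or worse. The limiting parameter remains unique, and the objective grows at least quadratically around it. No other estimator of this parameter does better in the local minimax sense. We then prove an upper bound for location models and obtain exact worst-case rates: $n^{-1/3}$ for a light-tailed model, $(\log\log n/n)^{1/3}$ for the Gaussian model, and $n^{-\alpha/(3\alpha+2)}$ for the isotropic $\alpha$-stable model.

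## 1 Introduction

A minimum distance estimator selects the member of a model $\{\mu_\theta:\theta\in\Theta\}$ that is closest to the empirical measure $\hat\mu_n$ of $n$ independent observations with law $\mu$. The minimum Sliced-Wasserstein estimator (MSWE) of order 1 is
$$\hat\theta_n\in\operatorname{argmin}_{\theta\in\Theta}\mathbf{SW}_1(\hat\mu_n,\mu_\theta).\tag{1}$$
Objectives of this type can be evaluated by projecting and sorting samples, which explains their use in generative modeling [1, 2]. In such applications $\mu$ rarely belongs to the model. The quantity being estimated is then the *SW projection*
$$\theta_\mu\in\operatorname{argmin}_{\theta\in\Theta}\mathbf{SW}_1(\mu,\mu_\theta).\tag{2}$$

Nadjahi et al. [1] proved that (1) is consistent for (2). Using the method of Pollard [3], they obtained a limit theorem at rate $n^{-1/2}$ in every dimension when the model is well specified [1, Theorem 6]. The available extensions to misspecified models assume that the population objective grows *linearly* away from its minimizer. Under this condition, the rate $n^{-1/2}$ was obtained by Bernton et al. [4, Section 2.1.3] for $d=1$, and by Lin et al. [5, Theorem 3.12] for the max-sliced distance. Other works treat the value of the distance [6, 7] or weighted quadratic sliced objectives [8].

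Linear growth requires the objective to have a corner. The usual assumption in M-estimation is quadratic growth, and under that assumption the triangle inequality gives only the rate $n^{-1/4}$, even for light-tailed data. Lin et al. remark that their condition is needed for the fast rate [5, Remark 3.2]. We are not aware of a lower bound, or of a determination of the correct rate, without it.

In this paper, we first show that every smooth model with a location parameter has arbitrarily small smooth perturbations under which growth is at least quadratic and the MSWE is no faster than $n^{-1/3}$. We then show that the loss is due to the estimand. With a perturbation of size $\kappa\gtrsim n^{-1/2}$, every estimator of (2) has a worst-case error of order at least $(\kappa/n)^{1/3}$. Finally, we prove a finite-sample upper bound for location models.

We apply these results to three location models, including the Gaussian and stable families considered in [1], and find the exact worst-case rate of the MSWE in each. For the stability index $\alpha=1.8$ used in [1], it is $n^{-9/37}$, and no estimator improves on it.

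## 2 Preliminaries and Technical Background

Throughout, $d\ge2$, $\Theta\subset\mathbb R^k$, and all probability measures have a finite first moment. We write $\mathbb P_\mu$ when the observations are i.i.d. with law $\mu$, using outer probability where needed. The symbol $\hat\theta_n$ denotes any choice of minimizer in (1). Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on the model, and $c_d,C_d$ depend only on $d$.

**Projected distributions.** Let $\sigma$ be the uniform probability on $\mathbb S^{d-1}$. We equip $\mathsf H=\mathbb S^{d-1}\times\mathbb R$ with $\lambda=\sigma\otimes\mathrm{Leb}$ and denote by $\|\cdot\|_1$ and $\|\cdot\|_\infty$ the $L^1(\lambda)$ and supremum norms. For a finite signed measure $\nu$, or its density, set
$$F_\nu(u,t)=\nu\{y:\langle u,y\rangle\le t\}.$$
If $\nu$ is a probability, $Q_\nu(u,\cdot)$ is the corresponding quantile function. We abbreviate $F_\theta=F_{\mu_\theta}$ and $Q_\theta=Q_{\mu_\theta}$.

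**Sliced-Wasserstein distance.** We use both of the standard expressions
$$\mathbf{SW}_1(\mu,\nu)=\|F_\mu-F_\nu\|_1=\int_{\mathbb S^{d-1}}\int_0^1|Q_\mu(u,s)-Q_\nu(u,s)|\,ds\,d\sigma(u).$$

## 3 Rates for Minimum Sliced-Wasserstein Estimators under Misspecification

We state the lower bounds first, for general models, and then the upper bound. The proofs are in Appendix C.

### 3.1 Failure of the rate $n^{-1/2}$

Fix $\theta_\star$ in the interior of $\Theta$.

**A1.** *The law $\mu_{\theta_\star}$ has a positive continuous density $f_\star$. For $\theta$ near $\theta_\star$, the map $(\theta,u,t)\mapsto F_\theta(u,t)$ is $C^2$ and*
$$\|\nabla_\theta F_\theta-D_\star\|_1\le C|\theta-\theta_\star|,\qquad D_\star=\nabla_\theta F_{\theta}\big|_{\theta=\theta_\star}.$$
*The components of $D_\star$ are integrable and linearly independent.*

**A2.** *For every $\delta>0$, $\inf_{|\theta-\theta_\star|\ge\delta}\mathbf{SW}_1(\mu_\theta,\mu_{\theta_\star})>0$.*

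**A3.** *For $\theta$ near $\theta_\star$ and small $s$, the law $\mu_{\theta+se_1}$ is the translate of $\mu_\theta$ by $s$ along the first coordinate axis of $\mathbb R^d$.*

A1 is a smooth version of the differentiability assumption in [1], and A2 is the separation assumption used there. A3 says that one parameter is an additive shift, such as an output bias of a generator. The other parameters are arbitrary, and no symmetry is required. The Gaussian location–scale model and the stable location model of [1] satisfy A1–A3.

**Theorem 1 (Slow convergence at a fixed law).** *Assume A1–A3. There exist $g\in C_c^\infty(\mathbb R^d)$ and $\kappa_0>0$ such that, for every $\kappa\in(0,\kappa_0]$, the function $f_\star+\kappa g$ is the density of a probability $\mu^\kappa$ with the following properties.*

*(i) For all $\theta\in\Theta$,*
$$\mathbf{SW}_1(\mu^\kappa,\mu_\theta)-\mathbf{SW}_1(\mu^\kappa,\mu_{\theta_\star})\ge c\min(|\theta-\theta_\star|^2,1).$$

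*(ii) The MSWE exists with probability tending to one and is consistent for $\theta_\star$, but*
$$\lim_{a\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P_{\mu^\kappa}\big(|\hat\theta_n-\theta_\star|\le an^{-1/3}\big)=0.$$

In particular, $\sqrt n\,|\hat\theta_n-\theta_\star|\to\infty$ in probability.

Here is the idea of the construction. For a small shift of size $h$ along $e_1$, half of the transported mass favors the shift and half opposes it. The opposing half includes the tails, where the model fits exactly. In directions with $|u_1|\lesssim n^{-1/2}/h$, the shift is smaller than the sampling error, so part of this opposition disappears. The resulting imbalance has order $1/(nh^2)$. It must be offset by a restoring term of order $h/\kappa$, which gives $h^3\gtrsim\kappa/n$.

This differs from classical cube-root asymptotics [9], which come from discontinuous criteria. It also differs from the nonstandard rates of $L^1$ regression in [10], which come from nonquadratic growth. To balance all parameters at once, we use the Hobby–Rice theorem [11] and the classical description of best $L^1$ approximations by sign functions [12].

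### 3.2 A lower bound for all estimators

Let $\Pi(\mu)$ be the set of minimizers in (2).

**Theorem 2 (Local minimax bound).** *Assume A1–A3, and let $g$ be as in Theorem 1. There exist $g_1\in C_c^\infty(\mathbb R^d)$ and $c,C,\kappa_0>0$ such that the following holds whenever $Cn^{-1/2}\le\kappa\le\kappa_0$. The function $f_\star+\kappa g+n^{-1/2}g_1$ is the density of a probability $\nu$ with $\Pi(\nu)\neq\emptyset$, and every estimator $\tilde\theta_n$ satisfies*
$$\max_{\mu\in\{\mu^\kappa,\nu\}}\mathbb P_\mu\Big(\operatorname{dist}\big(\tilde\theta_n,\Pi(\mu)\big)\ge c\,(\kappa/n)^{1/3}\Big)\ge\frac14.$$

Thus a uniform $n^{-1/2}$ guarantee is impossible as soon as $\sqrt n\,\kappa\to\infty$. Randomized estimators are allowed. The bound therefore also covers the minimum *expected* SW estimator of [1], with any number of generated samples or projections.

### 3.3 An upper bound for location models

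Now let $\Theta=\mathbb R^d$, and let $\mu_\theta$ be the translate of a law $\mu_0$ by $\theta$. Fix a data law $\mu$, which need not be close to the model, and $\theta_\mu\in\Pi(\mu)$.

**A4.** *The function $Q_\mu-Q_{\theta_\mu}$ is $L$-Lipschitz on $\mathbb S^{d-1}\times[1/20,19/20]$, where $L>0$.*

**A5.** *There is a nondecreasing $q:(0,1)\to\mathbb R$ such that $|Q_\mu(u,s)-Q_\mu(u,s')|\le|q(s)-q(s')|$ for all $u,s,s'$.*

Let $U_n$ be the empirical quantile function of $n$ independent uniform variables on $(0,1)$, and define
$$\Gamma_n(r)=\mathbb E\int_0^1\min\big(|q(U_n(s))-q(s)|,\,r\big)^2\,ds.$$
This is a truncated version of the expected squared $\mathbf W_2$ error of a one-dimensional empirical measure.

**Theorem 3 (Finite-sample bound).** *Assume A4 and A5. Then $\Pi(\mu)=\{\theta_\mu\}$ and, for all $n\ge1$ and $r>0$,*
$$\mathbb P_\mu\big(|\hat\theta_n-\theta_\mu|>r\big)\le C_d\,\frac{(L+r)\,\Gamma_n(r)}{r^3}.$$

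When $\Gamma_n\le C/n$, the resulting rate is $n^{-1/2}+(L/n)^{1/3}$. Quadratic growth is not assumed. It follows from A4, in analogy with strong uniqueness results in $L^1$ approximation [13]. The proof averages over sublevel sets of the objective instead of taking a supremum over directions, and so loses no logarithmic factor.

## 4 Examples

We consider three rotation-invariant choices of $\mu_0$, each with a rate $r_n$.

**Light-tailed distributions:** $\mu_0$ has density proportional to $e^{-|y|^4}$, and $r_n=n^{-1/3}$.

**Multivariate Gaussian distributions:** $\mu_0=\mathcal N(0,\mathbf I)$, and $r_n=(\log\log n/n)^{1/3}$.

**Multivariate stable distributions:** $\mu_0$ has characteristic function $e^{-|z|^\alpha}$ with $1<\alpha<2$, and $r_n=n^{-\alpha/(3\alpha+2)}$.

The data law ranges over
$$\mathcal V_\kappa=\{\mu:\ |d\mu/d\mu_0-1|\le\kappa\}.$$

**Theorem 4 (Exact rates).** *Fix $\kappa\in(0,1/2]$. In each of the three location models, every $\mu\in\mathcal V_\kappa$ has a unique projection $\theta_\mu$, and the following hold.*

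*(i) The MSWE attains $r_n$ uniformly:*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\mu\in\mathcal V_\kappa}\mathbb P_\mu(|\hat\theta_n-\theta_\mu|>Ar_n)=0.$$

*(ii) There are $a>0$ and a fixed $\mu\in\mathcal V_\kappa$, whose density is smooth and equals that of $\mu_0$ outside a compact set, such that*
$$\liminf_{n\to\infty}\mathbb P_\mu(|\hat\theta_n-\theta_\mu|\ge ar_n)>0.$$

*(iii) In the light-tailed and stable models, $r_n$ is the minimax rate: for some $a>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{\mu\in\mathcal V_\kappa}\mathbb P_\mu(|\tilde\theta_n-\theta_\mu|\ge ar_n)\ge1/4.$$

*In the light-tailed model, (i) and (iii) also hold for any sequence $\kappa_n\in[Cn^{-1/2},1/2]$, with $r_n=(\kappa_n/n)^{1/3}$.*

The light-tailed case shows that Theorems 1 and 2 cannot be improved under their assumptions. The other two cases show that the tails of the model cause a further loss, even when the model describes those tails exactly.

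## 5 Conclusion

The consistency theorem of [1] allows misspecification, but the $n^{-1/2}$ rate does not extend to that setting. For smooth models with a location parameter, the best possible uniform guarantee is $n^{-1/3}$, and the MSWE attains it in a light-tailed location model.

These are worst-case results, and we do not claim that the balanced laws constructed here are typical. They concern the order 1 treated in the limit theorem of [1]; in a centered location model with finite variance, the MSWE of order 2 is the sample mean. We have not proved upper bounds beyond location models. We also leave open whether another estimator can remove the factor $(\log\log n)^{1/3}$ in the Gaussian model.

## A Preliminaries

We use the following known results.

**Hobby–Rice theorem [11].** If $I$ is an interval and $\varphi:I\to\mathbb R^k$ is integrable, there is a function $S:I\to\{-1,1\}$ with at most $k$ jumps such that $\int_IS\varphi=0$. Unbounded intervals reduce to bounded ones by a change of variable.

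**Donsker theorem for half-spaces [14, Sections 2.5–2.6].** Let $\mu$ have a density. Then $Z_n=\sqrt n(F_{\hat\mu_n}-F_\mu)$ converges weakly in $\ell^\infty(\mathsf H)$ to a centered Gaussian process $Z_\infty$ with the same covariance and continuous paths. The processes $Z_n$ are asymptotically equicontinuous in probability on compact subsets of $\mathsf H$.

**Le Cam's two-point bound [15, Chapter 2].** If $\chi^2(\nu\,\|\,\mu)\le1/(2n)$, the total variation distance between $\mu^{\otimes n}$ and $\nu^{\otimes n}$ is at most $1/2$. If also $\operatorname{dist}(\Pi(\mu),\Pi(\nu))\ge r$, every estimator has error at least $r/2$ with probability at least $1/4$ under one of the two laws.

**Rogers–Shephard inequality [16].** A convex body $K\subset\mathbb R^d$ satisfies $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$.

**Empirical $\mathbf W_2$ bounds [17, Theorem 5.1 and Corollary 6.14].** For a law $\nu$ on $\mathbb R$ with distribution function $F$ and positive density $p$,
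$$\mathbb E\,\mathbf W_2^2(\hat\nu_n,\nu)\le\frac2{n+1}\int\frac{F(1-F)}p.$$
For the standard Gaussian and $n\ge3$, $\mathbb E\,\mathbf W_2^2(\hat\nu_n,\nu)\le C\log\log n/n$.

**Stable tails [18].** In every dimension $d\ge1$, the isotropic $\alpha$-stable density is comparable to $(1+|y|)^{-d-\alpha}$.

## B Preliminary results

Sections B.1 and B.2 assume A1–A3.

### B.1 Construction of the perturbation

**Lemma 1.** *Let $w\in C_c^\infty(\mathbb R)$ be even and constant near $0$, and let $i\in\{1,2\}$. There is $g\in C_c^\infty(\mathbb R^d)$ with $\int g=0$ and $F_g(u,t)=-u_iw(t)$.*

*Proof.* We use Abel inversion. Write $w(t)=W(t^2)$, where $W$ is smooth on $[0,\infty)$ with bounded support. The operator $\mathcal A\Psi(s)=\int_{\mathbb R}\Psi(s+x^2)\,dx$ preserves this class of functions, and polar coordinates give $\mathcal A^2\Psi'=-\pi\Psi$. Hence
$$\Psi=(-\pi)^{1-d}\mathcal A^{d-1}W^{(d-1)}$$
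satisfies $\mathcal A^{d-1}\Psi=W$. The function $\psi(y)=\Psi(|y|^2)$ therefore has integral $w(t)$ over every hyperplane $\{\langle u,y\rangle=t\}$. Take $g=-\partial_i\psi$ and apply the divergence theorem. ∎

**Lemma 2.** *There is an even function $S:\mathbb R\to\{-1,1\}$ with finitely many jumps, constant near $0$ and equal to $-1$ outside a bounded set, such that*
$$\int\operatorname{sign}(u_1)\,S(t)\,D_\star(u,t)\,d\lambda=0,\tag{3}$$
*and such that the vectors $D_\star(u,\rho)$, with $u\in\mathbb S^{d-1}$ and $\rho$ a jump of $S$, span $\mathbb R^k$.*

*Proof.* We have $D_\star(-u,-t)=-D_\star(u,t)$. By linear independence, the vectors $D_\star(u,t)$ with $t>0$ span $\mathbb R^k$. Finitely many values $0<\rho_1<\dots<\rho_N$ of $t$ suffice for this.

On each of the $N+1$ intervals into which these points divide $(0,\infty)$, apply the Hobby–Rice theorem to
$$\varphi(t)=\int\operatorname{sign}(u_1)\big(D_\star(u,t)+D_\star(u,-t)\big)\,d\sigma(u).$$
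Each resulting sign function may be multiplied by $-1$. Working from right to left, choose these factors so that $S=-1$ near infinity and $S$ jumps at every $\rho_i$. Then extend $S$ evenly. ∎

Fix an even $w\in C_c^\infty(\mathbb R)$, constant near $0$, such that

- $Sw\ge0$ everywhere;
- $w>0$ on the interior of $\{S=1\}$;
- $w'\ne0$ at every jump of $S$.

Fix $T>0$ with $\operatorname{supp}w\subset[-T,T]$. The set $\{w>0\}$ is a finite union of bounded intervals whose endpoints are simple zeros, so
$$\mathrm{Leb}\{0<w\le x\}\le Cx\qquad(x>0).\tag{4}$$
Let $g$ be given by Lemma 1 with $i=1$. Choose $\kappa_0\le1$ with $\kappa_0|g|\le f_\star/2$. For $\kappa\le\kappa_0$, the law $\mu^\kappa$ is well defined, and
$$F_{\mu^\kappa}(u,t)=F_{\theta_\star}(u,t)-\kappa u_1w(t).\tag{5}$$

### B.2 Consequences of first-order optimality

Let $p_\theta=\partial_tF_\theta$, and let $\omega_\theta$ be the measure on $\mathsf H$ with density $|u_1|p_\theta$. Write $\omega_\star=\omega_{\theta_\star}$. By A1, $p_{\theta_\star}$ is bounded above and away from zero on compact sets.

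By A3, $\partial_{\theta_1}F_\theta=-u_1p_\theta$. Thus A1 bounds the total variation of $\omega_\theta-\omega_\star$ by $C|\theta-\theta_\star|$, and the first component of (3) reads
$$\omega_\star\{w>0\}=\tfrac12\,\omega_\star(\mathsf H).\tag{6}$$

**Lemma 3 (Balance inequality).** *There is $r_0>0$ with the following property. If $\nu$ is any probability and $\theta$ is a local minimizer of $\theta\mapsto\mathbf{SW}_1(\nu,\mu_\theta)$ with $|\theta-\theta_\star|\le r_0$, then*
$$\omega_\star\big\{t\ge T,\ u_1(F_\theta-F_\nu)>0\big\}\le\frac C\kappa\Big(|\theta-\theta_\star|+\|F_\nu-F_{\mu^\kappa}\|_\infty\Big).$$

*Proof.* Put $\Delta=F_\theta-F_\nu$, and let $\eta$ be the quantity in parentheses. By A3 and the continuity of translations in $L^1$,
$$\|F_{\theta+se_1}-F_\theta+su_1p_\theta\|_1=o(s).$$
The right derivative of $s\mapsto\mathbf{SW}_1(\nu,\mu_{\theta+se_1})$ at $0$ is therefore
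$$\omega_\theta\{u_1\Delta\le0\}-\omega_\theta\{u_1\Delta>0\}.$$
It is nonnegative, so (6) gives $\omega_\star\{u_1\Delta>0\}\le\omega_\star\{w>0\}+C\eta$. Removing the intersection of these two sets,
$$\omega_\star\{w\le0,\ u_1\Delta>0\}\le\omega_\star\{w>0,\ u_1\Delta\le0\}+C\eta.$$

By (5), $|\Delta-\kappa u_1w|\le C\eta$ for $|t|\le T$. On the set on the right, we thus have $\kappa|u_1|w(t)\le C\eta$. By (4), its $\omega_\star$-measure is at most
$$C\int|u_1|\,\frac{\eta}{\kappa|u_1|}\,d\sigma(u)=\frac{C\eta}\kappa.$$
Since $w=0$ for $t\ge T$, the lemma follows. ∎

For $|u_1|\le1/2$, let $\bar u$ be the point of the equator $\{u_1=0\}$ nearest to $u$. Under $\sigma$, the variables $u_1$ and $\bar u$ are independent, $\bar u$ is uniform, and the density of $u_1$ is bounded below on $[-1/2,1/2]$.

Let $m$ be the uniform probability on $\mathsf P=\{u_1=0\}\times[T,T+1]$. For a bounded measurable function $Z$ on $\mathsf H$, define
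$$\Lambda(Z)=\inf\Big\{\gamma>0:\ m\big(|Z-\langle b,D_\star\rangle|>\gamma\big)\le\gamma\text{ for some }b\in\mathbb R^k\Big\}.$$
The functional $\Lambda$ is 1-Lipschitz for $\|\cdot\|_\infty$. Finite-dimensional spaces are closed under convergence in measure. Hence, for continuous $Z$, we have $\Lambda(Z)=0$ only if $Z=\langle b,D_\star\rangle$ on $\mathsf P$ for some $b$.

**Lemma 4 (Absence of nearby minimizers).** *There are $c_1,C_1>0$ with the following property. Let $\nu$ be a probability with $F_\nu=F_{\mu^\kappa}+\varepsilon Z$, where $\varepsilon>0$. Let $\gamma>0$ and $0<r\le r_0$, and set $\beta=\gamma\varepsilon/(2C_1r)$. Suppose that*

*(a) $r\le\beta\le1/2$ and $\varepsilon\|Z\|_\infty\le r$;*

*(b) $|Z(u,t)-Z(\bar u,t)|\le\gamma$ whenever $|u_1|\le\beta$ and $t\in[T,T+1]$;*

*(c) $\Lambda(Z)>2\gamma$ and $r^3<c_1\gamma^3\kappa\varepsilon^2$.*

*Then $\theta\mapsto\mathbf{SW}_1(\nu,\mu_\theta)$ has no local minimizer within distance $r$ of $\theta_\star$.*

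*Proof.* Suppose that $\theta=\theta_\star+h$ is one. By A1, we can choose $C_1$ so that, for $|u_1|\le1/2$ and $t\in[T,T+1]$,
$$|F_\theta(u,t)-F_{\theta_\star}(u,t)-\langle h,D_\star(\bar u,t)\rangle|\le C_1r(r+|u_1|).$$
For $|u_1|\le\beta$, the right side is at most $\gamma\varepsilon$. Since $w(t)=0$, (5) and (b) yield
$$\Big|(F_\theta-F_\nu)(u,t)-\varepsilon\big(\langle h/\varepsilon,D_\star\rangle-Z\big)(\bar u,t)\Big|\le2\gamma\varepsilon.$$

By (c), $|\langle h/\varepsilon,D_\star\rangle-Z|>2\gamma$ on a subset of $\mathsf P$ of $m$-measure at least $2\gamma$. For each $(\bar u,t)$ in this subset, $F_\theta-F_\nu$ has a constant nonzero sign along the arc $|u_1|\le\beta$. Consequently $u_1(F_\theta-F_\nu)>0$ on one half of that arc.

The left side in Lemma 3 is thus at least $c\gamma\beta^2$, while the right side is at most $Cr/\kappa$. This gives $r^3\ge c_1\gamma^3\kappa\varepsilon^2$ for a suitable $c_1$, contradicting (c). ∎

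### B.3 Quadratic growth in location models

In the setting of Section 3.3, put $R=Q_\mu-Q_{\theta_\mu}$ and
$$M(h)=\mathbf{SW}_1(\mu,\mu_{\theta_\mu+h})-\mathbf{SW}_1(\mu,\mu_{\theta_\mu})=\iint\big(|R-\langle u,h\rangle|-|R|\big)\,ds\,d\sigma.$$
This function is convex and nonnegative, and $M(0)=0$.

**Lemma 5.** *Under A4, $M(h)\ge c_d|h|^2/(L+|h|)$.*

*Proof.* Fix a unit vector $e$ and set $V=R/\langle u,e\rangle$. Almost everywhere, $V$ is invariant under $(u,s)\mapsto(-u,1-s)$. Let $\omega$ be the probability on $\mathbb S^{d-1}\times(0,1)$ with density proportional to $\langle u,e\rangle_+$. Then, for $\rho>0$,
$$M(\rho e)=c_d\int_0^\rho\big(2\omega\{V\le a\}-1\big)\,da.\tag{7}$$
Since $M\ge0$, we have $\omega\{V\le0\}\ge1/2$.

Choose $\delta>0$, depending only on $d$, such that
$$\mathsf X=\{\langle u,e\rangle\ge\delta\}\times[1/20,19/20]$$
has $\omega$-measure at least $7/8$. Suppose that $a>0$ and $\omega\{V\le a\}\le3/4$. Then $\mathsf X\cap\{V\le0\}$ and $\mathsf X\cap\{V>a\}$ both have measure at least $1/8$.

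The function $\phi=\min(R_+,\delta a)$ equals $0$ on the first set and $\delta a$ on the second. On $\mathsf X$, its gradient is bounded by $L$ and vanishes almost everywhere outside $\{0<V\le a\}$. The set $\mathsf X$ is bi-Lipschitz equivalent to a convex cylinder, and $\omega$ is comparable to volume there. The $L^1$ Poincaré inequality therefore gives
$$c_da\le\int_{\mathsf X}|\nabla\phi|\,d\omega\le L\,\omega\{0<V\le a\}.$$
Hence $2\omega\{V\le a\}-1\ge c_d\min(1,a/L)$ for every $a>0$. Substituting in (7) proves the lemma. ∎

## C Postponed proofs

### C.1 Proof of Theorem 1

*Part (i).* Let $G(u,t)=u_1w(t)$ and $\tau(u,t)=\operatorname{sign}(u_1)S(t)$, so that $\tau G=|G|$. By (3),
$$J(b):=\|G+\langle b,D_\star\rangle\|_1-\|G\|_1=2\int\big(|G|+\tau\langle b,D_\star\rangle\big)_-\,d\lambda,$$
where $x_-=\max(-x,0)$.

The spanning property in Lemma 2 and the local uniform continuity of $D_\star$ give a constant $c>0$ with the following property. For each $b\ne0$, there are a jump $\rho$ of $S$ and a spherical cap $\mathsf U$ with $\sigma(\mathsf U)\ge c$ such that $\langle b,D_\star\rangle$ has constant sign and modulus at least $c|b|$ on $\mathsf U\times[\rho-c,\rho+c]$. We may assume that $\rho$ is the only jump in this interval.

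For almost every $u\in\mathsf U$, we then have $\tau\langle b,D_\star\rangle\le-c|b|$ on one side of $\rho$. Also $|G|\le C|t-\rho|$. Integration gives $J(b)\ge c|b|^2$ for $|b|\le1$, and convexity gives $J(b)\ge c|b|$ for $|b|\ge1$.

For small $h=\theta-\theta_\star$, A1 implies $\|F_\theta-F_{\theta_\star}-\langle h,D_\star\rangle\|_1\le C|h|^2$. By (5), the difference in (i) is at least
$$\kappa J(h/\kappa)-C|h|^2\ge\Big(\frac c{\max(\kappa,|h|)}-C\Big)|h|^2.$$
This is at least $|h|^2$ when $\kappa,|h|\le\delta$, for a sufficiently small fixed $\delta$.

For $|h|\ge\delta$, the difference is at least $\mathbf{SW}_1(\mu_\theta,\mu_{\theta_\star})-2\kappa\|G\|_1$. By A2, this is bounded below by a positive constant after decreasing $\kappa_0$.

*Part (ii).* The empirical and population objectives differ uniformly by at most $\mathbf{SW}_1(\hat\mu_n,\mu^\kappa)$, which tends to zero almost surely. They are continuous near $\theta_\star$. Existence and consistency follow from (i).

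Let $Z_n$ and $Z_\infty$ be as in Appendix A, for the law $\mu^\kappa$. Fix $u$ on the equator and $k+1$ distinct points $t_j\in[T,T+1]$. The vector $(Z_\infty(u,t_j))_j$ is a Brownian bridge evaluated at distinct interior times, so it has a density on $\mathbb R^{k+1}$. It almost surely avoids the subspace $\{(\langle b,D_\star(u,t_j)\rangle)_j:b\in\mathbb R^k\}$. Thus $\Lambda(Z_\infty)>0$ almost surely.

Fix $\gamma>0$ and $a>0$ with $a^3<c_1\gamma^3\kappa$. Apply Lemma 4 with $\nu=\hat\mu_n$, $\varepsilon=n^{-1/2}$ and $r=an^{-1/3}$. Then $\beta$ is a constant multiple of $n^{-1/6}$. By tightness and asymptotic equicontinuity, (a) and (b) hold with probability tending to one. The portmanteau theorem gives
$$\limsup_n\mathbb P_{\mu^\kappa}(|\hat\theta_n-\theta_\star|\le an^{-1/3})\le\mathbb P(\Lambda(Z_\infty)\le2\gamma).$$
The right side tends to zero with $\gamma$. ∎

### C.2 Proof of Theorem 2

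Let $w_1$ range over the smooth even functions supported in $\{T<|t|<T+1\}$. The restrictions of $u_2w_1(t)$ to $\mathsf P$ form an infinite-dimensional space. Lemma 1 therefore provides $g_1\in C_c^\infty(\mathbb R^d)$, with integral zero, such that $Z=F_{g_1}$ is bounded, Lipschitz, and satisfies $\Lambda(Z)>0$.

Rescale $g_1$ so that $|g_1|\le f_\star/2$. Then $\nu$ is a probability and
$$\chi^2(\nu\,\|\,\mu^\kappa)=\frac1n\int\frac{g_1^2}{f_\star+\kappa g}\le\frac1{2n}.$$
Since $\mathbf{SW}_1(\nu,\mu_{\theta_\star})\le C\kappa$, A2 and local continuity show that $\Pi(\nu)\neq\emptyset$ when $\kappa_0$ is small.

Fix $0<\gamma<\Lambda(Z)/2$, and choose $a\in(0,r_0]$ with $a^3<c_1\gamma^3$ and $2C_1a^2\le\gamma$. Set $\varepsilon=n^{-1/2}$ and $r=a(\kappa/n)^{1/3}$. Condition (c) of Lemma 4 holds, and $r\le\beta$ because $r^2/\varepsilon\le a^2$. The remaining conditions hold once $r/\varepsilon=a(\kappa\sqrt n)^{1/3}$ exceeds a fixed constant, that is, for $\kappa\ge Cn^{-1/2}$.

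Thus every point of $\Pi(\nu)$ is at distance greater than $r$ from $\Pi(\mu^\kappa)=\{\theta_\star\}$. Le Cam's bound completes the proof. ∎

### C.3 Proof of Theorem 3

Uniqueness follows from Lemma 5. Put $\xi=Q_{\hat\mu_n}-Q_\mu$. Then $\hat\theta_n-\theta_\mu$ minimizes the convex coercive function
$$\hat M(h)=\iint|R+\xi-\langle u,h\rangle|\,ds\,d\sigma.$$

*Step 1: comparison of increments.* For real numbers $a,b,x$,
$$|a-b|-|a-2b|\le|a-x|-|a-x-b|+2|b|\,\mathbf 1\{|x|>|b|\}.$$
If $|x|\le|b|$, this follows from the convexity of the absolute value. Otherwise it holds because both increments have modulus at most $|b|$.

Take $a=\langle u,y\rangle-R$, $b=\langle u,v\rangle$ and $x=\xi$, and integrate. For all $y,v\in\mathbb R^d$,
$$M(y-v)-M(y-2v)\le\hat M(y)-\hat M(y-v)+\mathcal E(v),\tag{8}$$
where
$$\mathcal E(v)=2\iint|\langle u,v\rangle|\,\mathbf 1\{|\xi|>|\langle u,v\rangle|\}\,ds\,d\sigma.$$
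This error term does not depend on $y$.

For fixed $(u,s)$, the variable $\xi(u,s)$ has the law of $Q_\mu(u,U_n(s))-Q_\mu(u,s)$. By A5, its modulus is stochastically dominated by $|q(U_n(s))-q(s)|$. Since $\sigma\{|u_1|\le x\}\le C_dx$, we also have, for $z\ge0$,
$$\int|\langle u,v\rangle|\,\mathbf 1\{|\langle u,v\rangle|<z\}\,d\sigma\le C_d\frac{\min(z,|v|)^2}{|v|}.$$
Fubini's theorem gives
$$\mathbb E\,\mathcal E(v)\le C_d\,\Gamma_n(r)/r\qquad\text{for }r/4\le|v|\le r.\tag{9}$$

*Step 2: averaging over sublevel sets.* Let $\mathsf B$ be the closed ball of radius $r$ centered at $0$. By Lemma 5, we can choose $\ell=c_dr^2/(L+r)$ so that $M(h)>\ell$ for $|h|\ge r/8$. For $j\ge0$, define the deterministic sets
$$K_j=\{h\in\mathsf B:M(h)\le2^j\ell\},\qquad W_j=\{v\in5(K_j-K_j):r/4\le|v|\le r\}.$$
Each $K_j$ is a convex body with $0$ in its interior. Convexity gives $K_{j+1}\subset2K_j$, and $K_j=\mathsf B$ for large $j$.

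Suppose that $\hat M$ has a minimizer outside $\mathsf B$. By convexity, its minimum over $\mathsf B$ is attained at a point $y$ with $|y|=r$. Our choice of $\ell$ ensures that $y\notin4(K_0-K_0)$. Let $j$ be the last index for which $y\notin4(K_j-K_j)$. Then $y\in8(K_j-K_j)$.

For any $x\in\frac12K_j$, set $v=(y-x)/2$ and $z=(y+x)/2$. Then $v\in W_j$ and $z\in\mathsf B$. Moreover $z\notin K_{j+1}$, since otherwise
$$y=2z-x\in4K_j-K_j\subset4(K_j-K_j).$$
As $\hat M(y)\le\hat M(z)$, inequality (8) gives
$$\mathcal E(v)\ge M(z)-M(x)\ge2^j\ell.$$
These vectors $v$ fill a translate of $-\frac14K_j$. Therefore
$$\int_{W_j}\mathcal E(v)\,dv\ge4^{-d}\,2^j\ell\,\operatorname{vol}(K_j).\tag{10}$$

We have shown that $|\hat\theta_n-\theta_\mu|>r$ implies (10) for some $j$. By the Rogers–Shephard inequality, $\operatorname{vol}(W_j)\le20^d\operatorname{vol}(K_j)$. Markov's inequality and (9) now yield
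$$\mathbb P_\mu(|\hat\theta_n-\theta_\mu|>r)\le\sum_{j\ge0}\frac{80^d}{2^j\ell}\,\frac{C_d\Gamma_n(r)}r\le C_d\frac{(L+r)\Gamma_n(r)}{r^3}.\qquad∎$$

### C.4 Proof of Theorem 4

Let $F$ and $p$ be the distribution function and density of a one-dimensional projection of $\mu_0$, and put $\bar F=1-F$. In all three models, $p$ is smooth, positive, even and unimodal, so $p'$ is integrable. We have
$$F_\theta(u,t)=F(t-\langle u,\theta\rangle),\qquad\mathbf{SW}_1(\mu_\theta,\mu_0)=c_d|\theta|.$$
Thus A1–A3 hold at $\theta_\star=0$.

*Step 1: A4 and A5 hold uniformly on $\mathcal V_\kappa$.* Let $\mu\in\mathcal V_\kappa$, and put $I=p\circ F^{-1}$ and $s'=F(Q_\mu(u,s))$. The bound on the density ratio shows that $s'/s$ and $(1-s')/(1-s)$ lie in $[2/3,2]$. It also gives $\partial_tF_\mu\ge p/2$, and hence $\partial_sQ_\mu\le2/I(s')$ almost everywhere.

In the first two models, $p$ is log-concave, so $I$ is concave and nonnegative. In the stable model, $I(s)\asymp\min(s,1-s)^{1+1/\alpha}$. In each case $I(s')\ge cI(s)$. Thus A5 holds with $q=CF^{-1}$.

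For A4, let $\eta=|u-u'|+|t-t'|$. The symmetric difference of the half-spaces indexed by $(u,t)$ and $(u',t')$ lies in
$$\{y:|\langle u,y\rangle-t|\le\eta(1+|y|)\}.$$
The density of $\mu_0$ is at most $C(1+|y|)^{-d-1}$. Summing over dyadic shells shows that this set has $\mu_0$-measure at most $C\eta$.

It follows that $F_\mu-F$ is $C\kappa$-Lipschitz, and it is bounded by $\kappa$. Together with $\partial_tF_\mu\ge p/2$, this shows that $Q_\mu$ is $C$-Lipschitz on $\mathbb S^{d-1}\times[1/20,19/20]$. On that set, the function
$$\zeta(u,s)=s-s'=(F_\mu-F)(u,Q_\mu(u,s))$$
is $C\kappa$-Lipschitz and bounded by $\kappa$, and $s'\in[1/30,29/30]$. Hence
$$Q_\mu(u,s)-F^{-1}(s)=-\zeta\int_0^1(F^{-1})'(s-x\zeta)\,dx$$
is $C\kappa$-Lipschitz there. Finally, $c_d|\theta_\mu|\le2\,\mathbf{SW}_1(\mu,\mu_0)\le C\kappa$. So A4 holds with $L=C\kappa$, and the projection is unique.

*Step 2: the upper bounds.* In the light-tailed model, differentiation under the integral gives $-p'(t)\ge4t^3p(t)$ for $t>0$. Hence $\bar F(t)/p(t)\le1/(4t^3)$, and Appendix A gives $\Gamma_n\le C/n$. In the Gaussian model, it gives $\Gamma_n\le C\log\log n/n$. Theorem 3 proves (i) in both cases, including the version with $\kappa_n$.

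In the stable model, set $b_n=n^{1/(3\alpha+2)}$, so that
$$r_n=b_n^{-\alpha},\qquad b_n^2/n=r_n^3.$$
Here $p(x)\asymp p(y)$ for $|x-y|\le1$. Let $\hat F$ be the empirical distribution function of $n$ draws from $F$. If $0<\eta\le1$ and $|\hat F^{-1}(F(x))-x|>\eta$, then $|\hat F(y)-F(y)|\ge c\eta p(y)$ at one of the points $y=x\pm\eta$.

For $r\le1$, integrate the probability of this event against $2\eta\,p(x)\,d\eta\,dx$ over $0<\eta<r$ and $|x|\le b_n$. Bound the contribution of $|x|>b_n$ by the truncation. This gives
$$\Gamma_n(r)\le Cr^2\bar F(b_n)+\frac Cn\int_{|y|\le b_n+1}\frac{F\bar F}p\le C(r^2r_n+r_n^3).$$
For fixed $A\ge1$ and large $n$, Theorem 3 with $r=Ar_n$ bounds the probability in (i) by $C/A$.

*Step 3: reduction of the lower bounds.* For the light-tailed model, (ii) and (iii) follow from Theorems 1 and 2, applied with a small constant multiple of $\kappa$ or $\kappa_n$.

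For the other two models, fix $\kappa'>0$ small enough that the law $\mu=\mu^{\kappa'}$ of Theorem 1 belongs to $\mathcal V_{\kappa/2}$. Then $\theta_\mu=0$. Constants may now depend on $\kappa'$.

Put $u^*=(u_1,-u_2,\dots,-u_d)$. For a probability $\nu$, let $\mathsf A(\nu)$ be the set of $(u,t)$ with $u_1>0$, $t\ge T$ and
$$\min\big(1-F_\nu(u,t),\,1-F_\nu(u^*,t)\big)>\bar F(t-u_1r_n).$$
Suppose that $\theta\in\Pi(\nu)$ and $|\theta|\le r_n$. Since $\langle u+u^*,\theta\rangle=2u_1\theta_1$, one of $\langle u,\theta\rangle$ and $\langle u^*,\theta\rangle$ is at most $u_1r_n$. For $(u,t)\in\mathsf A(\nu)$, the function $F_\theta-F_\nu$ is therefore positive at $(u,t)$ or at $(u^*,t)$.

The measure $\omega_\star$ has density $|u_1|p(t)$ and is invariant under $u\mapsto u^*$. For large $n$, Lemma 3 thus gives
$$\omega_\star(\mathsf A(\nu))\le C\big(|\theta|+\|F_\nu-F_\mu\|_\infty\big)\quad\text{for all }\theta\in\Pi(\nu)\text{ with }|\theta|\le r_n.\tag{11}$$

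*Step 4: part (ii) for the Gaussian and stable models.* Keep $b_n$ as above in the stable case, and take $b_n=\frac12\sqrt{\log n}$ in the Gaussian case. The ratio $\bar F(t)/p(t)$ is comparable to $t$ in the first case and to $1/t$ in the second. In both cases,
$$\int_T^{b_n}\frac{\bar F}p\asymp nr_n^3,\qquad n\bar F(b_n)\to\infty.$$
The function
$$x_n(t)=\frac{\sqrt{\bar F(t)/n}}{r_n\,p(t)}$$
is bounded on $[T,b_n]$, uniformly in $n$. Choose $c_2>0$ with $c_2x_n\le1/2$ there, and define
$$\mathsf B_n=\{(u,t):T\le t\le b_n,\ 0<u_1\le c_2x_n(t)\}.$$
Then
$$\omega_\star(\mathsf B_n)\ge c\int_T^{b_n}x_n^2\,p\ge cr_n.$$
For $t\in[T,b_n]$, we have $p\le Cp(t)$ on $[t-r_n,t]$. Therefore, on $\mathsf B_n$,
$$\bar F(t-u_1r_n)\le\bar F(t)+C\sqrt{\bar F(t)/n}.\tag{12}$$

We claim that, for some $c_0>0$ and all large $n$,
$$\inf_{(u,t)\in\mathsf B_n}\mathbb P_\mu\big((u,t)\in\mathsf A(\hat\mu_n)\big)\ge c_0.$$
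By (5), the half-spaces $\{\langle u,y\rangle>t\}$ and $\{\langle u^*,y\rangle>t\}$ both have $\mu$-measure $\bar F(t)$. The correlation of their indicators is at least $-\bar F(T)/F(T)>-1$.

Take any sequence $(u_n,t_n)\in\mathsf B_n$, and any subsequence along which this correlation converges. Since $n\bar F(t_n)\to\infty$, Lindeberg's theorem shows that the two standardized counts converge to a bivariate normal law with correlation greater than $-1$. Such a law gives positive mass to every quadrant $(C,\infty)^2$. In view of (12), this proves the claim.

The random variable $\omega_\star(\mathsf A(\hat\mu_n)\cap\mathsf B_n)/\omega_\star(\mathsf B_n)$ lies in $[0,1]$ and has mean at least $c_0$. It is therefore at least $c_0/2$ with probability at least $c_0/2$. On that event, $\omega_\star(\mathsf A(\hat\mu_n))\ge cr_n$. Since $\|F_{\hat\mu_n}-F_\mu\|_\infty=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(r_n)$, inequality (11) proves (ii).

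*Step 5: part (iii) for the stable model.* Let $\mathsf O=\{|y|>b_n\}$ and $\eta=c_3b_n^{-1-\alpha}$, and define
$$\nu=\mu+\eta\Big(\mathbf 1_{\mathsf O}-\frac{\mu_0(\mathsf O)}{\mu_0(\mathsf O^c)}\mathbf 1_{\mathsf O^c}\Big)\mu_0.$$
For large $n$, $\nu\in\mathcal V_\kappa$. Since $\mu_0(\mathsf O)\asymp b_n^{-\alpha}=r_n$, a sufficiently small $c_3$ gives
$$\chi^2(\nu\,\|\,\mu)\le C\eta^2b_n^{-\alpha}\le\frac1{2n},\qquad\|F_\nu-F_\mu\|_\infty\le C\eta r_n=o(r_n).$$
For $t\ge b_n$ and $u_1>0$,
$$1-F_\nu(u,t)=(1+\eta)\bar F(t),\qquad\bar F(t-u_1r_n)\le\big(1+Cu_1b_n^{-1-\alpha}\big)\bar F(t).$$
Thus $\mathsf A(\nu)$ contains $\{t\ge b_n,\ 0<u_1<c\}$, whose $\omega_\star$-measure is at least $cr_n$. By (11), $|\theta_\nu|\ge cr_n$ for large $n$, whereas $\theta_\mu=0$. Le Cam's bound proves (iii). ∎
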